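\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[includefoot]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\up}{\overline{\psi}}
\newcommand{\lo}{\underline{\psi}}

\title{\Large\bf Do patients learn the equilibrium between hospital choice and waiting time? A sharp local stability criterion and a policy reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Equilibrium models of hospital choice presume that patients come to know the waiting times. We study the mean-field dynamics in which each patient type learns about a hospital from its own visits. For any number of hospitals, we determine exactly which bounds on the ratios between the types' learning rates at each hospital guarantee local stability in all smooth random utility and queuing models, where sensitivity to waiting may depend on the type and the hospital. With two hospitals no bound is needed. With three, the condition is $(\sqrt{\kappa}-1)(\sqrt{\kappa'}-1)\le2$ for the two largest bounds $\kappa,\kappa'$. For three hospitals and a common learning speed, publishing waiting times guarantees local stability if and only if publication acts at one eighth of that speed or more.

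We also construct logit models with M/M/1 queues and two options per type in which the unique equilibrium misrepresents the long run. With three hospitals, a health promotion campaign can raise the equilibrium participation of a patient type from almost zero to almost one, while its actual average participation falls by an arbitrarily large factor. With many hospitals, learning can approximate any Lipschitz flow that points into a cube. Finally, the criterion shows that six published equilibria for Shanghai are locally stable if mild and severe patients have the same learning speed.

\section{Introduction}

Patients avoid hospitals with long waits, and their choices determine how long the waits are. Van de Klundert, Cominetti, Liu and Kong \cite{klundert} show that this interdependence has a unique equilibrium, which minimizes a strictly convex function. They evaluate health reforms in urban China by comparing the equilibria before and after an intervention.

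Such a comparison is a valid forecast if patients find the new equilibrium. The authors of \cite{klundert} close by pointing out that patients have little to go on besides their own visits. They ask whether the predicted effects will be realized, and how learning can be promoted. As a starting point they suggest the payoff-based procedure of Cominetti, Melo and Sorin \cite{cms}, in which a user revises only the estimate for the option just chosen.

In traffic games with finitely many drivers, that procedure converges when drivers are sufficiently insensitive to delay \cite{cms}. A variant based on sample means converges under a similar restriction \cite{bravo}. Dumett and Cominetti \cite{dumett} give a full analysis for two drivers and two routes. Simulations of related Q-learning rules display cycles \cite{carissimo} and adverse effects of unequal learning rates \cite{michailidis}. Oscillations in congestion models have also been traced to large step sizes \cite{chotibut} and to delayed announcements \cite{novitzky}. These results leave open what happens in a large population of different patient types who learn in small steps and may be very sensitive to waiting.

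The difficulty is that patients learn quickly about hospitals they often visit and slowly about the others. Different types therefore learn about the same hospital at different rates. Our main result states exactly how far these rates may differ if the equilibrium is to be locally stable whatever the choice model, the queues and the number of types. It includes a bound on a sum of angles, which resembles the secant criterion for a single feedback cycle \cite{arcak,pates}, but it covers every pattern of substitution between hospitals. The proof adapts the convex hull method that Dmitriev and Dynkin used for eigenvalues of stochastic matrices \cite{dynkin}. For three hospitals and a common learning speed, the same method gives the exact rate of public information that guarantees local stability.

We then construct systems in which the equilibrium fails even as a description of long-run averages. In the first, a campaign against opting out has the opposite of its predicted effect. The mechanism is an oscillator of Goodwin's type \cite{goodwin}, formed by three hospital levels. The second construction shows that, with enough hospitals, the waiting times can imitate a prescribed flow. It is in the spirit of Smale's theorem on competing species \cite{smale}, and it borrows from Pol\'a\v{c}ik \cite{polacik} the idea of prescribing the dynamics of the neutral modes of a linear system.

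Section 2 presents the model and the theorems, Section 3 applies the criterion to Shanghai, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

\section{Models and Stability of Equilibrium Solutions}

There are hospitals, or hospital levels, $i\in I=\{1,\dots,n\}$, and the index $0$ stands for opting out. Each of finitely many patient types $k$ has an arrival rate $I^k>0$ and a choice set $A^k\subseteq I\cup\{0\}$. Every hospital belongs to some choice set. Type $k$ holds an estimate $z^k_i$ of the waiting time at each hospital in $A^k$. Its utilities are
\[
U^k_i=\bar u^k_i-\alpha^k_i z^k_i+\varepsilon^k_i\quad(i\neq0),\qquad U^k_0=\bar u^k_0+\varepsilon^k_0,
\]
where $\alpha^k_i>0$ and the random vector $\varepsilon^k$ has a density. We assume that the probability $\pi^k_i(z^k)$ that option $i\in A^k$ has the largest utility is positive and continuously differentiable, and we put $\pi^k_i=0$ for $i\notin A^k$. We speak of \textit{type-level sensitivities} if $\alpha^k_i$ does not depend on $i$, as in \cite{klundert}.

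Patient flows and actual waiting times are
\begin{equation}\label{flow}
x_i=\sum_k I^k\pi^k_i(z^k),\qquad w_i=\theta_i(x_i),
\end{equation}
where $\theta_i$ is continuously differentiable with $\theta_i'>0$ below the capacity of hospital $i$. The estimates move toward the actual waiting times,
\begin{equation}\label{learn}
\dot z^k_i=r^k_i\,(w_i-z^k_i)\qquad(i\in A^k\cap I),
\end{equation}
at rates $r^k_i>0$ that are continuously differentiable functions of the estimates. The main case is \textit{own-visit learning},
\begin{equation}\label{own}
r^k_i=\gamma^k\pi^k_i(z^k).
\end{equation}
The learning speed $\gamma^k>0$ is the frequency of illness times the weight given to a new observation. Equations \eqref{flow}--\eqref{own} are the large-population form of the mean dynamics in \cite{cms,dumett}.

All our counterexamples are \textit{logit systems}. By this we mean that choices are multinomial logit and $\theta_i(x)=\tau_ix/(c_i-x)$. This is the wait when the flow is divided evenly over M/M/1 queues with mean service time $\tau_i$ and total capacity $c_i$, as in the case study of \cite{klundert}. We allow any $\tau_i,c_i>0$. Every choice set in the counterexamples has two elements.\\

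\noindent{\sc Remark.}
At a rest point of \eqref{learn} all estimates are correct, so the rest points are the equilibria in the sense of \cite{klundert}. There is at most one, by a standard argument (see \cite{bhattacharya}). Suppose that $w,w'$ are equilibria and that $B=\{i:w_i>w_i'\}$ is nonempty. Passing from $w'$ to $w$ lowers the utilities in $B$ and no others, so the total flow into $B$ cannot rise. This contradicts $\theta_i'>0$.\\

We call the equilibrium \textit{stable} if all eigenvalues of the linearization of \eqref{learn} have negative real part, so that nearby solutions converge exponentially. We call it \textit{unstable} if some eigenvalue has positive real part. The \textit{dispersion} at hospital $i$ is $\max_k r^k_i/\min_k r^k_i$, evaluated at the equilibrium over the types with $i\in A^k$.

Given numbers $\kappa_1,\dots,\kappa_n\ge1$, let
\[
\varphi_i=\arcsin\frac{\kappa_i-1}{\kappa_i+1},
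\]
and let $T_m$ be the sum of the $n-m$ largest of these angles. Consider the condition
\begin{equation}\label{crit}
T_1\le\frac\pi2\qquad\text{and}\qquad
\cos T_m\ge\cos^m\!\Big(\frac{2\pi-T_m}{m}\Big)\quad\text{for }4\le m\le n-1 .
\end{equation}

\begin{theorem}\label{main}
{\rm(a)} If \eqref{crit} holds, then every equilibrium of \eqref{flow}--\eqref{learn} with dispersion at most $\kappa_i$ at each hospital $i$ is stable.

{\rm(b)} If \eqref{crit} fails, then some logit system with $n$ hospitals and own-visit learning has an unstable equilibrium with dispersion at most $\kappa_i$ at each hospital $i$. If $T_1>\pi/2$, which is the only possible failure for $n\le4$, all sensitivities in this system can be taken equal to $1$.
\end{theorem}

With one or two hospitals, \eqref{crit} always holds. With three hospitals, the identity $\varphi_i=2\arctan\sqrt{\kappa_i}-\pi/2$ turns it into
\begin{equation}\label{three}
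(\sqrt\kappa-1)(\sqrt{\kappa'}-1)\le2,
\end{equation}
where $\kappa,\kappa'$ are the two largest of the $\kappa_i$. For a common bound the threshold is $3+2\sqrt2$. For any $n$, the condition holds if there is a single type, or if all types learn about each hospital at the same rate. For a common learning speed, dividing each update by the choice probability, as in \cite{leslie}, has this effect.

A health authority can reduce dispersion by publishing current waiting times. Suppose that all types have the same learning speed $\gamma$ and absorb published figures at rate $\gamma\rho$, so that
\begin{equation}\label{public}
r^k_i=\gamma\,\big(\rho+\pi^k_i(z^k)\big),\qquad\rho\ge0 .
\end{equation}

\begin{theorem}\label{publish}
Let the rates be given by \eqref{public}. If $n=3$ and $\rho\ge1/8$, then every equilibrium is stable. If $\rho<1/8$, then some logit system with three hospitals, three types and unit sensitivities has an unstable equilibrium. For every $\rho$, some logit system with sufficiently many hospitals and unit sensitivities has an unstable equilibrium.
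\end{theorem}

\noindent{\bf Example 1 -- A severity ladder.}
Type 1 usually opts out and occasionally uses primary care. Type 2 usually uses primary care and occasionally secondary care. Type 3 usually uses secondary care and occasionally tertiary care. Suppose that the two lower levels work close to capacity and that types 2 and 3 are very sensitive to waiting. The wait at a lower level then settles where its regular patients are nearly indifferent about moving up. It therefore follows their estimate of the wait at the next level, which is out of date because they seldom go there. Extra demand from type 1 pushes patients up to tertiary care at once, but the news of the congestion travels down through three slow estimates. This lag causes the instability.\\

The next theorem shows what the ladder can do to a policy. As in \cite{klundert}, a health promotion campaign lowers the opt-out utility of one patient type.

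\begin{theorem}\label{reverse}
For every $\epsilon\in(0,1)$ there is a logit system with three hospitals, three types, type-level sensitivities and own-visit learning, together with a campaign that smoothly lowers $\bar u^1_0$ during a finite time interval and changes nothing else, such that:

{\rm(a)} before the campaign, the equilibrium is stable and type 1 seeks care with probability $p_0<\epsilon$;

{\rm(b)} in the equilibrium after the campaign, type 1 seeks care with probability greater than $1-\epsilon$;

{\rm(c)} the solution that starts at the old equilibrium exists for all $t\ge0$ and satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^t\big(1-\pi^1_0\big)\,ds<\epsilon\,p_0 .
\]
\end{theorem}

The types in this construction have different learning speeds. With more hospitals, a common speed is compatible with a very wide range of behaviour.

\begin{theorem}\label{anything}
Let $V$ be a Lipschitz vector field on $\RR^d$ that points strictly into the cube $C=[1,2]^d$ on its boundary, and let $S_t$ be its flow. For every $\epsilon>0$ there are a logit system with type-level sensitivities and own-visit learning at a common speed, and a quadratic polynomial map $R$ from its waiting time vectors to $\RR^d$, with the following property. For each $R^0\in C$ there is a nonempty open set of initial estimates whose solutions exist for all $t\ge0$ and satisfy $|R(w(0))-R^0|<\epsilon$ and
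\[
\big|R(w(t+s))-S_s\big(R(w(t))\big)\big|<\epsilon\qquad(t\ge0,\ 0\le s\le1).
\]
\end{theorem}

The numbers of hospitals and types depend on $V$ and $\epsilon$. Taking a field with several attracting points or cycles shows that any finite number of distinct persistent regimes can coexist with a unique equilibrium.

\section{Case Study in Urban China}

\subsection{Model Specification}

The Shanghai model of \cite{klundert} has three hospital levels and two types, namely patients who perceive their disease as mild and as severe. We assume that the two types keep separate estimates and follow \eqref{own} with the same speed. The study contains no data on learning, so this is an assumption. The dispersion at a level is then the ratio of the two equilibrium choice probabilities, and no queuing parameters are needed.

\subsection{Stability Results}

Table \ref{tab} uses the unperturbed equilibrium probabilities reported in \cite{klundert} for the baseline and the five main interventions. For example, the baseline probabilities of tertiary care are $0.5367$ and $0.0491$, with ratio $10.93$.

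\begin{table}[h]
\centering
{\small
\begin{tabular}{|l|c|c|c|c|}\hline
\textbf{Scenario}&\textbf{Primary}&\textbf{Secondary}&\textbf{Tertiary}&\textbf{Left side of \eqref{three}}\\\hline\hline
Baseline&2.45&2.80&10.93&1.56\\
Upskill&1.87&3.62&8.98&1.80\\
Upgrade&2.52&2.48&6.52&0.91\\
Upskill and upgrade&1.96&3.24&5.72&1.11\\
Health promotion&1.12&1.46&5.73&0.29\\
Uniform sensitivities&2.91&2.89&8.64&1.37\\\hline
\end{tabular}}
\caption{Dispersions at the Shanghai equilibria under a common learning speed}\label{tab}
\end{table}

All entries in the last column are below $2$, so all six equilibria are stable by Theorem \ref{main}. The margin is smallest for upskilling and largest for health promotion.

\section{Discussion and Conclusion}

The Shanghai equilibria pass the test under the stated assumption. In general, a unique equilibrium with a convex characterization does not suffice for policy evaluation. By Theorem \ref{reverse}, comparing equilibria can give the wrong sign for a long-run effect, already with three hospital levels. Theorem \ref{main} offers a local check that needs only the learning rates, and Theorem \ref{publish} shows how much public information restores local stability with three levels.

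The results have several limits. They concern the mean-field equations, in which patients of a type share their estimates and queues are in steady state. Sampling noise is not modelled. The stability statements are local and do not guarantee convergence after a large intervention. The systems in Theorems \ref{reverse} and \ref{anything} use extreme parameters and are not calibrated to data. Finally, for $n\ge5$ the necessity of the second part of \eqref{crit} uses sensitivities that vary across hospitals. For type-level sensitivities and $n\ge5$, we have shown that \eqref{crit} is sufficient and that $T_1\le\pi/2$ is necessary. Closing this gap and finding conditions for global convergence are natural next steps.

\bigskip
\noindent{\bf\Large Appendix A: Proofs}

\begin{proof}[\bf Proof of Theorem \ref{main}(a)]
\textit{The eigenvalue equation.} At the equilibrium, put $e_j=1/\theta_j'(x_j)>0$ and $h^k_{ij}=I^k\,\partial\pi^k_i/\partial z^k_j$ for $i\ne j$, including $i=0$. Raising $z^k_j$ can only move patients from $j$ to other options. Hence $h^k_{ij}\ge0$ and $I^k\,\partial\pi^k_j/\partial z^k_j=-\sum_{i\ne j}h^k_{ij}$. The linearization of \eqref{learn} is
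\[
\dot\zeta^k_j=r^k_j(\omega_j-\zeta^k_j),\qquad e_i\omega_i=\sum_{k,j}I^k\frac{\partial\pi^k_i}{\partial z^k_j}\,\zeta^k_j .
\]
For $\Re\lambda\ge0$, an eigenvector has $\zeta^k_j=g^k_j\omega_j$, where $g^k_j=r^k_j/(r^k_j+\lambda)$. Substitution gives $n$ linear equations for $\omega$. By transposing them, we see that $\lambda$ is an eigenvalue if and only if some nonzero $v\in\CC^n$ satisfies
\begin{equation}\label{dual}
e_jv_j=\sum_{k:\,j\in A^k}g^k_j\sum_{i\ne j}h^k_{ij}\,(v_i-v_j)\qquad(j\in I),\qquad v_0=0 .
\end{equation}

Suppose that such $\lambda$ and $v$ exist. We may take $\Im\lambda\ge0$. Then $\arg g^k_j=-\psi^k_j$, where the \textit{lag} $\psi^k_j=\arg(r^k_j+\lambda)$ lies in $[0,\pi/2)$. Let $\up_j$ and $\lo_j$ be the largest and smallest lags at hospital $j$. We have $\tan\up_j\le\kappa_j\tan\lo_j$. This is equivalent to $\sin(\up_j-\lo_j)\le\sin\varphi_j\,\sin(\up_j+\lo_j)$, and so $\up_j-\lo_j\le\varphi_j$.

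\smallskip
\textit{Two kinds of vertices.} Let $P$ be the convex hull of $0,v_1,\dots,v_n$. Assign to each nonzero vertex one hospital $j$ located there. The directions from $v_j$ into $P$, measured from the direction $-v_j$, form an interval
\[
\big[-\tfrac\pi2-\xi^+_j,\ \tfrac\pi2-\xi^-_j\big],\qquad-\tfrac\pi2\le\xi_j^+<\xi_j^-\le\tfrac\pi2 .
\]
In counterclockwise order, the left endpoint is the direction of the next vertex and the right endpoint that of the previous one. The exterior angle is $d_j=\xi^-_j-\xi^+_j$. Dividing \eqref{dual} by $-v_j$ gives
\begin{equation}\label{vertex}
e_j+\sum_{k,i}h^k_{ij}\,g^k_j\,\frac{v_i-v_j}{-v_j}=0 .
\end{equation}
The nonzero terms of the sum have arguments in $[-\pi/2-\xi^+_j-\up_j,\ \pi/2-\xi^-_j-\lo_j]$. Together with $e_j>0$ they cannot lie in an open half-plane. So the smallest interval containing this interval and $0$ has length at least $\pi$. Therefore
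\begin{equation}\label{kinds}
\xi^+_j\ge\tfrac\pi2-\up_j>0\qquad\text{or}\qquad d_j\le\up_j-\lo_j .
\end{equation}
Call the vertex \textit{outward} if the first inequality holds, and \textit{flat} otherwise. In both cases $d_j<\pi/2$. In particular $P$ is not a segment.

Let $v_j,v_l$ be consecutive vertices whose edge avoids the origin and subtends the angle $\sigma$ there. The triangle $0,v_j,v_l$ has angles $\sigma$, $\pi/2+\xi^+_j$ and $\pi/2-\xi^-_l$. Hence
\begin{equation}\label{edge}
\xi^-_l=\xi^+_j+\sigma,\qquad|v_l|\cos\xi^-_l=|v_j|\cos\xi^+_j .
\end{equation}
Thus $\xi$ rises along edges and drops by $d_j$ at vertices.

\smallskip
\textit{Case 1: the origin is on the boundary of $P$.} Walk counterclockwise from the origin back to it. The first nonzero vertex has $\xi^-=\pi/2$, and then either alternative in \eqref{kinds} makes it outward. The last nonzero vertex has $\xi^+=-\pi/2$. Let $l$ be the last outward vertex, and let $J$ be the set of flat vertices after it. They must bring $\xi$ from at least $\pi/2-\up_l$ down to $-\pi/2$, so
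\begin{equation}\label{boundary}
\pi-\up_l\le\sum_{j\in J}\big(\up_j-\lo_j\big),\qquad|J|\le n-1 .
\end{equation}
This gives $T_1>\pi/2$, contrary to \eqref{crit}.

\smallskip
\textit{Case 2: the origin is in the interior of $P$.} Now all $|\xi_j^\pm|<\pi/2$. Let $m$ be the number of outward vertices, and let $T\le T_m$ be the total exterior angle of the flat ones. All exterior angles add up to $2\pi$. Since $T_0\le T_1+\pi/2\le\pi$, we have $m\ge1$, and so $T\le\pi/2$. Then $2\pi-T<m\pi/2$ forces $m\ge4$. Multiplying the second identity of \eqref{edge} around the polygon gives
\begin{equation}\label{close}
\prod_j\frac{\cos\xi^+_j}{\cos\xi^-_j}=1 .
\end{equation}

At an outward vertex, $\cos\xi^-_j/\cos\xi^+_j=\cos d_j-\sin d_j\tan\xi^+_j<\cos d_j$. As $\log\cos$ is concave, the product of these $m$ ratios is less than $\cos^m((2\pi-T)/m)$.

Number the flat vertices in order, starting after an outward vertex, and let $D_l$ be the sum of the first $l$ of their exterior angles. The $l$-th flat vertex has $\xi^-\ge-D_{l-1}$. With $d=D_l-D_{l-1}$ it follows that
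\[
\frac{\cos\xi^+}{\cos\xi^-}=\cos d+\sin d\,\tan\xi^-\ge\frac{\cos D_l}{\cos D_{l-1}} .
\]
The product of these ratios is at least $\cos T$. So \eqref{close} implies $\cos T<\cos^m((2\pi-T)/m)$. In particular $T>0$, whence $m\le n-1$. The inequality remains true when $T$ is increased to $T_m$, contrary to \eqref{crit}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}(b)]
We choose angles first and then build a system that satisfies \eqref{dual}.

\smallskip
\textit{Chains.} A chain is a sequence of distinct hospitals with angles $\xi^\pm_j$, such that $-\pi/2<\xi^+_j<\xi^-_l<\pi/2$ whenever $l$ follows $j$. An \textit{open} chain ends with an edge to the option $0$, and its last hospital has $\xi^+=-\pi/2$. A \textit{closed} chain returns to its first hospital, satisfies \eqref{close}, and has angles $\sigma=\xi^-_l-\xi^+_j$ that add up to $2\pi$. In either case \eqref{edge}, with $\arg(v_l/v_j)=\sigma$, defines nonzero points $v_j$ whose edges have the directions described in part (a).

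Introduce one type for each edge, with the two endpoints as its choice set. Let $\psi^-_j$ and $\psi^+_j$ be the lags at $j$ of the types of the incoming and the outgoing edge, and put $B^\pm=\xi_j^\pm+\psi_j^\pm$. Equation \eqref{vertex} becomes
\[
e_j+p\,e^{\ii(\pi/2-B^-)}+q\,e^{-\ii(\pi/2+B^+)}=0,
\]
where $p$ and $q$ are fixed positive multiples of the two weights $h^k_{ij}$ at $j$. If
\begin{equation}\label{solvable}
-\tfrac\pi2<B^-<B^+<\tfrac\pi2\qquad\text{or}\qquad\tfrac\pi2<B^+<B^-<\pi,
\end{equation}
then $p=1/|\cos B^-|$, $q=1/|\cos B^+|$ and $e_j=|\tan B^+-\tan B^-|$ is a positive solution. At the first hospital of an open chain the term with $p$ is absent, and $e_j=q$ is a solution if $B^+=\pi/2$. Each solution can be rescaled. Along an open chain we do so successively, to make the two weights of each edge between hospitals equal. Each hospital $j$ outside the chain gets $v_j=0$, any $e_j>0$, and a single type with choice set $\{0,j\}$.

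These data come from a logit system. For a type with choice set $\{i,j\}$ and desired rates $r_i,r_j$, where we put $r_0=1$, take $\gamma^k=r_i+r_j$ and $\pi^k_i=r_i/\gamma^k$, $\pi^k_j=r_j/\gamma^k$. Under logit choice, $h^k_{ij}=I^k\alpha^k_j\pi^k_i\pi^k_j$. So any positive weights can be attained, with unit sensitivities if the chain is open. The flows $x_j$ are now fixed. An M/M/1 queue with service rate $x_j+\sqrt{e_j}$ has $\theta_j'(x_j)=1/e_j$. Finally, $\bar u^k_j=\alpha^k_j\theta_j(x_j)+\log\pi^k_j$ and $\bar u^k_0=\log\pi^k_0$ make these probabilities the equilibrium.

\smallskip
\textit{Lags.} We designate some hospitals with $\varphi_j>0$ as flat and give them the lags $\psi^\pm_j=\pi/4\pm\varphi_j'/2$, where $0<\varphi'_j<\varphi_j$. Every other hospital of the chain gets a single lag in $(0,\pi/2)$. Once all lags are chosen, take $\lambda=e^{\ii\chi}$ with $\chi$ slightly below $\pi/2$, so that $\Re\lambda>0$. The lag $\psi$ is produced by the rate $\sin(\chi-\psi)/\sin\psi>0$. As $\chi\to\pi/2$, the dispersion at a flat hospital tends to $(1+\sin\varphi_j')/(1-\sin\varphi_j')<\kappa_j$. At all other hospitals it is $1$. A flat hospital satisfies the first alternative in \eqref{solvable} if $d_j<\varphi_j'$ and $\xi^+_j<\pi/2-\psi^+_j$. In both constructions below $\xi^+_j\le n\eta$, so the latter inequality holds for small $\eta>0$.

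\smallskip
\textit{The case $T_1>\pi/2$.} Choose $\ell\le n-1$ flat hospitals with $\sum\varphi'_j>\pi/2$. Start an open chain at another hospital, with $\xi^+=\eta$ and lag $\pi/2-\eta$, and continue through the flat ones. Give each edge between hospitals the angle $\sigma=\eta$. Take the $d_j$ proportional to the $\varphi_j'$, with sum $\pi/2+(\ell+1)\eta$. For small $\eta$ we have $\eta<d_j<\varphi_j'$, and $\xi^+$ decreases along the chain to $-\pi/2$. All requirements are met.

\smallskip
\textit{The remaining case.} Now $T_1\le\pi/2$, and the inequality in \eqref{crit} fails for some $m$. Choose $\ell\le n-m$ flat hospitals such that $T'=\sum\varphi'_j$ satisfies $\cos T'<\cos^m((2\pi-T')/m)$. For $0<T<T'$, put $d_j=\varphi_j'T/T'$ and $d=(2\pi-T)/m<\pi/2$. Give $m$ other hospitals the angles $\xi^+=\eta$, $\xi^-=\eta+d$ and the lag $\pi/2-\eta/2$. For small $\eta$ they satisfy the second alternative in \eqref{solvable}.

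The chain passes through these $m$ hospitals, then through the flat ones, and returns. Give each edge entering a flat hospital the angle $\eta$. The first $m-1$ edges have angle $d$, and the closing edge has angle $d+T-\ell\eta>0$. These angles add up to $2\pi$. As $\eta\to0$, the product in \eqref{close} tends to $\cos T/\cos^md$, locally uniformly in $T\in(0,T')$. The limit exceeds $1$ for $T$ near $0$ and is below $1$ for $T$ near $T'$. For small $\eta$, some $T$ therefore satisfies \eqref{close}, and the chain is closed.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{publish}]
We may take $\gamma=1$. Let $n=3$ and $\rho\ge1/8$, and suppose that there is an eigenvalue with $\Re\lambda\ge0$ and $\Im\lambda\ge0$. The polygon $P$ has at most three nonzero vertices, each with exterior angle below $\pi/2$. So the origin is on its boundary and \eqref{boundary} holds. If $\up$ and $\lo$ are the largest and smallest of all lags, this gives $3\up-2\lo\ge\pi$. All rates lie in $(\rho,\rho+1]$, so their ratios are less than $9$. With $t=\tan\up>0$ we get $\tan\lo>t/9$, and hence
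\[
3\arctan t-2\arctan(t/9)>\pi .
\]
By differentiation, the left side is maximal at $t=\sqrt{15}$. Its value there is $\pi$, because $(1+\ii\sqrt{15})^3=-\frac23(9+\ii\sqrt{15})^2$. This is a contradiction.

For the negative statements, let type $j=1,\dots,n$ have choice set $\{j-1,j\}$ and choose $j$ with probability $p<1/2$. Let $\up$ and $\lo$ be the lags of the rates $\rho+p$ and $\rho+1-p$, at some $\lambda$ with positive real and imaginary parts. Suppose that
\begin{equation}\label{ladderlag}
\up+(n-1)(\up-\lo)>\pi .
\end{equation}
Consider the open chain $n,n-1,\dots,1$, in which $\psi^+=\up$ and $\psi^-=\lo$. Start with $\xi^+_n=\pi/2-\up$, give each edge between hospitals a small angle $\eta$, and put $d_j=\eta+(\pi-\up)/(n-1)$ for $j<n$. Then $B^+=\pi/2$ at hospital $n$, the first alternative in \eqref{solvable} holds elsewhere, and $\xi_1^+=-\pi/2$. The construction in the proof of Theorem \ref{main}(b), with the present choice probabilities, makes $\lambda$ an eigenvalue of a logit system with unit sensitivities.

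If $\rho<1/8$, then $\rho+1-p>9(\rho+p)$ for small $p$. So \eqref{ladderlag} holds for $n=3$ and $\lambda$ near $\ii\sqrt{15}\,(\rho+p)$. For arbitrary $\rho$, it holds with $p=1/4$, $\lambda=1+\ii$ and $n$ large.
\end{proof}

The last two proofs use a logit system that formalizes Example 1. This \textit{ladder} has a large parameter $a$, a small parameter $\delta$, and three kinds of types, all following \eqref{own}.
\begin{itemize}
\item For $1\le j<n$, a \textit{regular} type has choice set $\{j,j+1\}$, sensitivity $a$, and arrival rate and learning speed $1/\delta$. Its estimates are $s_j$ for hospital $j$ and $z_j$ for hospital $j+1$. Its odds of choosing $j+1$ are $\delta e^{a(s_j-z_j)}$.
\item For $1\le j<n$, finitely many \textit{local} types, possibly none, have choice set $\{0,j\}$ and learning speed $1/\delta$. Their other parameters are fixed. Their total flow into $j$ is $q_j(w)$ when all their estimates equal $w$.
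\item There may be an \textit{entry} type with choice set $\{0,1\}$, arrival rate and learning speed $1$, estimate $z_0$, sensitivity $\alpha$, and utilities $\bar u_1=0$, $\bar u_0=-\alpha b$. Its flow is $y_0=1/(1+e^{\alpha(z_0-b)})$. The parameter $b$ may vary smoothly with time in a compact interval, with bounded derivative. If this type is absent, we omit $z_0$, put $y_0=0$, and require a local type at hospital 1.
\end{itemize}
Hospitals $j<n$ have $c_j=1/\delta$ and $\tau_j=\delta/a$, and $\theta_n$ is fixed. The \textit{reduced system} is
\begin{equation}\label{reduced}
\dot z_j=y_j\,(z_{j+1}-z_j)\quad(j<n),\qquad y_j=y_0+\sum_{i=1}^jq_i(z_i),\qquad z_n:=\theta_n(y_{n-1}).
\end{equation}

\begin{lemma}\label{reduction}
Let $Z$ be a compact set of positive vectors $z$ on which $y_{n-1}<c_n$ in \eqref{reduced}, for all values of $b$, and let $\epsilon'>0$. If $a$ is large enough, and then $\delta$ small enough, there is an open set $\mathcal N$ of states of the ladder, including the value of $b$, with the following properties.

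{\rm(i)} $\mathcal N$ contains a state above each $z\in Z$ and each $b$. A solution starting in $\mathcal N$ exists and stays in $\mathcal N$ as long as $z\in Z$. During this time it satisfies the differential equations in \eqref{reduced} up to errors of at most $\epsilon'$, and $|w_j-z_j|\le\epsilon'$ for $1\le j<n$.

{\rm(ii)} Suppose that, for a given constant $b$, \eqref{reduced} has a rest point $z^*$ in the interior of $Z$ with nonsingular Jacobian. Then the equilibrium of the ladder lies in $\mathcal N$ and has $|z-z^*|\le\epsilon'$. It is stable if $z^*$ is stable.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{reduction}]
In this proof $y_j$, for $j\ge1$, denotes the actual flow of regular type $j$ into hospital $j+1$. Thus $y_j=E_j/(1+\delta E_j)$ with $E_j=e^{a(s_j-z_j)}$, and $\dot z_j=y_j(w_{j+1}-z_j)$. The spare capacity $\Delta_j$ of hospital $j<n$ equals $y_j-y_{j-1}$ minus the local flow, and $w_j=1/(a\Delta_j)-\delta/a$. Let the vector $s$ collect the $s_j$ and the estimates of the local types. The dynamics take the form
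\[
\dot z=F(z,s,\delta),\qquad\delta\dot s=G(z,s,\delta),
\]
where $F$ and $G$ are smooth up to $\delta=0$ wherever all $\Delta_j>0$ and $y_{n-1}<c_n$. We treat a varying $b$ as a further slow variable.

At $\delta=0$, the equation $G=0$ says that the estimates in $s$ are correct, that is,
\[
y_j=y_{j-1}+q_j(w_j)+\frac1{aw_j},\qquad w_j=z_j+\frac{\log y_j}{a}\qquad(1\le j<n).
\]
These equations can be solved uniquely in succession, since $e^{a(w-z_j)}-q_j(w)-1/(aw)$ increases from $-\infty$ to $\infty$ on $w>0$. Denote the solution by $s=H(z)$. The implicit function theorem at $1/a=0$ shows that, near $Z$, $w_j\to z_j$ and $F(z,H(z),0)$ tends to the field \eqref{reduced} in $C^1$ as $a\to\infty$. Fix a large $a$.

Group the coordinates of $s$ by hospital. The matrix $A=\partial_sG(z,H(z),0)$ is block triangular, because $w_j$ depends only on the groups $j$ and $j-1$. Its $j$-th diagonal block is $-D(\mathrm{Id}+\mathbf 1h^\top)$. Here $D$ is a positive diagonal matrix, and $h$, the gradient of $-w_j$ in group $j$, has positive entries. Multiplying the block on the left by the positive diagonal matrix $\operatorname{diag}(h)D^{-1}$ gives $-\operatorname{diag}(h)-hh^\top$, which is negative definite. So all eigenvalues of $A$ have negative real part.

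Let $\Pi(z)$ be the positive definite solution of $A^\top\Pi+\Pi A=-\mathrm{Id}$, and put $\Lambda=(s-H)^\top\Pi(s-H)$. For $z\in Z$ and $s$ near $H(z)$,
\[
\delta\dot\Lambda\le-|s-H|^2+O\big(|s-H|^3+\delta\big),
\]
uniformly. Choose a small $\beta>0$ and then a much smaller $\delta$. Solutions cannot leave $\mathcal N=\{\Lambda<\beta\}$ while $z\in Z$, and (i) follows.

For (ii), a nonsingular rest point persists under $C^1$-small perturbations, so $F(z,H(z),0)$ has one near $z^*$. Its Jacobian is the Schur complement of $A$ in the Jacobian of $(F,G)$. Hence the zero of $(F,G)$ persists for small $\delta$. As $\delta\to0$, the eigenvalues of the full linearization split into a group that tends to the eigenvalues of this Schur complement, and a group that, after multiplication by $\delta$, tends to the eigenvalues of $A$ \cite[Chapter 2]{kokotovic}. This proves the claim on stability.
\end{proof}

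\begin{proof}[\bf Proof of Theorem \ref{reverse}]
\textit{The system.} Take the ladder with $n=3$, the entry type as type 1, no local types, and $\theta_3(x)=x/(2-x)$. With $y=y_0$, the reduced system is
\[
\dot z=y\,\big(z_1-z_0,\ z_2-z_1,\ \theta_3(y)-z_2\big).
\]
Its rest point has $z_0=z_1=z_2=\theta_3(y)$. The eigenvalues there are the numbers $y\lambda$ with $(\lambda+1)^3=-K$, where $K=\alpha y(1-y)\theta_3'(y)$. So the Jacobian is nonsingular, and the rest point is stable if $K<8$.

Fix $b_1\in(0,1)$ with $\theta_3^{-1}(b_1)>1-\epsilon$. We shall let $\alpha\to\infty$. Choose $b_0$ so that the rest point has $y=1/\alpha$. Then $K\le2$, and both $b_0$ and the rest point tend to $0$. The campaign raises $b$ smoothly from $b_0$ to $b_1$ during $0\le t\le1/\alpha$. For $b=b_1$, the equation $z_0=\theta_3(y)$ forces $z_0\to b_1$, so that $y\to\theta_3^{-1}(b_1)$.

For each $\alpha$, choose $\mu>0$ with $4\mu<\theta_3(y)$ whenever $z_0\le4$ and $b_0\le b\le b_1$. The reduced field points strictly into $Z=[\mu,4]\times[2\mu,3]\times[3\mu,2]$, and both rest points are in the interior of $Z$. Apply Lemma \ref{reduction} with $\epsilon'$ so small that $z$ stays in $Z$, that $\epsilon'\le y/\alpha$ throughout $Z$, and that $1/(2\alpha)\le p_0\le2/\alpha$. For large $\alpha$ and small $\epsilon'$ we obtain (a), (b) and existence for all $t\ge0$.

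\smallskip
\textit{A limit.} Use the number of visits $\sigma=\int_0^ty\,ds\le t$ as a new clock, and put $X_j=z_j-b_1$. Then $|X_j|\le4$ and $|dX_j/d\sigma|\le5$. Along any sequence $\alpha\to\infty$, arbitrary forward translates of $X$ have a subsequence that converges locally uniformly. Taking a weak-$*$ limit of $\theta_3(y)-b_1$ shows that the limit satisfies
\begin{equation}\label{relay}
X_0'=X_1-X_0,\qquad X_1'=X_2-X_1,\qquad X_2'=f-X_2 .
\end{equation}
Here $|f|\le1$ and, almost everywhere, $f=1-b_1$ where $X_0<0$ and $f=-b_1$ where $X_0>0$. Call any such solution with $|X_j|\le4$ a relay solution.

Let $Q=X_1^2/2-X_0X_2$ and $b_*=\min\{b_1,1-b_1\}$. Relay solutions satisfy
\begin{equation}\label{Q}
Q'=-2Q-X_0f\ge-2Q+b_*|X_0|,\qquad 2Q=(X_0X_1)'+X_0(2X_1-3X_2).
\end{equation}
We claim that there is $c_0>0$ such that, for every relay solution with $Q(0)\ge0$,
\begin{equation}\label{double}
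Q(1)\ge\min\{2Q(0),c_0\}.
\end{equation}
Put $J=\int_0^1|X_0|\,d\sigma$, and let $M$ be the maximum of all $|X_j|$ on $[0,1]$. The first relation in \eqref{Q} gives $Q\ge e^{-2}Q(0)$ on $[0,1]$ and $Q(1)\ge e^{-2}b_*J$. Multiply the second relation by $\sigma(1-\sigma)$ and integrate by parts. This gives $e^{-2}Q(0)/3\le\frac94MJ$, and therefore
\[
Q(0)\le\frac{27e^4}{4b_*}\,M\,Q(1).
\]
Moreover, $M\to0$ uniformly as $J\to0$. Indeed, relay solutions are bounded and equicontinuous, and a uniform limit with $X_0\equiv0$ has $X_1\equiv X_2\equiv0$ by \eqref{relay}. So if $Q(1)$ is small enough, then $Q(0)\le Q(1)/2$. This proves \eqref{double}.

\smallskip
\textit{The oscillation persists.} The initial value of $X$ tends to $(-b_1,-b_1,-b_1)$. From there, every relay solution has $X_0=1-b_1-e^{-\sigma}(1+\sigma+\sigma^2/2)$ up to the first zero $\sigma_0$ of this function. At $\sigma_0$ we have $X_1>0$, so $Q(\sigma_0)>0$. Fix $0<c<\min\{Q(\sigma_0),c_0\}$. For large $\alpha$, the actual solution has $Q(\sigma_0)\ge c$. For large $\alpha$ it also has the property that $Q(\sigma)\ge c$ implies $Q(\sigma+1)\ge c$, since otherwise a limit of translates would contradict \eqref{double}. Hence $Q(\sigma_0+l)\ge c$ for all integers $l\ge0$.

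Next, there is an integer $L$ such that, for all large $\alpha$, every interval $[\sigma_0+l,\sigma_0+l+L]$ contains a point with $X_0\ge2/L$. Otherwise a limit of translates would be a relay solution on $[0,\infty)$ with $Q(0)\ge c$ and $X_0\le0$. By \eqref{Q} it has $Q>0$ throughout. At a zero of $X_0$ we would then have $X_0'=X_1\ne0$, so $X_0<0$ for all $\sigma>0$. But then $f=1-b_1$ and $X_0\to1-b_1>0$, a contradiction.

Since $|dX_0/d\sigma|\le5$, each of these intervals contains a subinterval of length $1/(5L)$ on which $X_0\ge1/L$. On that subinterval $dt/d\sigma=1/y\ge e^{\alpha/L}$. It follows that
\[
\limsup_{t\to\infty}\frac{\sigma(t)}{t}\le5L^2e^{-\alpha/L}.
\]
For large $\alpha$ this is less than $\epsilon/(2\alpha)\le\epsilon p_0$, which proves (c).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{anything}]
\textit{Step 1: what the ladder can approximate.} Let $f_1,\dots,f_N$ be continuous and nonincreasing on $[-M,M]$. We show that the system
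\begin{equation}\label{chain}
\dot X_j=X_{j+1}-X_j\quad(j<N),\qquad\dot X_N=F(X)-X_N,\qquad F(X)=\sum_{j=1}^Nf_j(X_j),
\end{equation}
is a uniform limit on $[-M,M]^N$ of reduced systems with $n=N+1$, no entry type, and $z_j=W+X_j$.

Take $B\ge\max_j\sup|f_j|$ and $\nu>0$. Put $q_j(W+X_j)=\nu(f_j(X_j)+B)$, adding $1$ when $j=1$. Then $y_j=1+O(\nu)$ and $y_N=\bar y+\nu F$, where $\bar y=1+\nu NB$. With $c_n=\bar y+\nu W$ and $\tau_n=\nu W^2/\bar y$ we get
\[
\theta_n(y_N)=\Big(1+\frac{\nu F}{\bar y}\Big)\frac{W^2}{W-F}.
\]
This is as close to $W+F$ as desired if $W$ is large and then $\nu$ is small. Each $q_j$ is continuous, nonnegative and nonincreasing. It can therefore be uniformly approximated by a finite positive combination of decreasing logistic functions: take a staircase with small steps, and replace each step by a steep logistic function. Such a combination is the flow of finitely many local types. By Lemma \ref{reduction}, some ladder satisfies \eqref{chain} and $w_j=W+X_j$, for $j\le N$, up to arbitrarily small errors. All its types have the same learning speed.

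\smallskip
\textit{Step 2: the linear part.} Choose real polynomials $p_l$ such that the field $\tilde V_l(R)=R_l\,p_l(R)$ is very close to $V$ on $C$. In particular it points strictly into $C$. Choose distinct $\omega_1,\dots,\omega_d>0$ and put $\mu_l=1+\ii\omega_l$. We can arrange that different monomials in $\mu_1,\bar\mu_1,\dots,\mu_d,\bar\mu_d$ have different values, because each coincidence is a nontrivial polynomial equation in the $\omega_l$.

By P\'olya's theorem \cite[Theorem 56]{hlp}, if a real polynomial is positive on $[0,\infty)$, then its product with every sufficiently high power of $1+\mu$ has only positive coefficients. So for large $N$,
\[
\chi(\mu)=(1+\mu)^{N-2d}\prod_{l=1}^d(\mu-\mu_l)(\mu-\bar\mu_l)=\mu^N+\sum_{j=1}^Na_j\mu^{j-1}
\]
has all $a_j>0$. We also take $N$ at least the number of monomials of degree at most $1+2\max_l\deg p_l$ in $2d$ variables.

For $f_j(X_j)=-a_jX_j$, the matrix of \eqref{chain} is the companion matrix of $\chi$ minus the identity. Its eigenvalues are $-2$ and the simple eigenvalues $\pm\ii\omega_l$. Write
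\[
X_j=\sum_{l=1}^d\big(\mu_l^{j-1}\xi_l+\bar\mu_l^{j-1}\bar\xi_l\big)+\zeta_j,
\]
with $\xi\in\CC^d$ and $\zeta$ in the generalized eigenspace of $-2$. A term added to $\dot X_N$ enters $\dot\xi_l$ with the coefficient $\beta_l=1/\chi'(\mu_l)\ne0$.

\smallskip
\textit{Step 3: the nonlinear part.} Define the real polynomial
\[
P(\xi)=\sum_{l=1}^d|\beta_l|^{-2}\Re(\beta_l\bar\xi_l)\,p_l\big(|\xi_1|^2,\dots,|\xi_d|^2\big).
\]
On $\zeta=0$, the coefficient in $X_j^m$ of a monomial of degree $m$ in $\xi,\bar\xi$ is a multinomial coefficient times the $(j-1)$-th power of the same monomial in the $\mu_l,\bar\mu_l$. By Vandermonde's determinant, $X_1^m,\dots,X_N^m$ span all forms of degree $m$, for every $m\le\deg P$. Taking real parts, we find real polynomials $P_j$ with $\sum_jP_j(X_j)=P(\xi)$ on $\zeta=0$.

Choose $M$ so that $[-M,M]^N$ contains the set $\mathcal K$ on which $|\zeta|\le1$ and all $|\xi_l|^2\le3$. For small $\eta>0$, the functions $f_j(X_j)=-a_jX_j+\eta P_j(X_j)$ decrease on $[-M,M]$. Take a ladder from Step 1 with errors at most $\eta^2$.

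\smallskip
\textit{Step 4: averaging.} The constants in the following estimates do not depend on $\eta$, the ladder or time. Consider a solution that starts in $\mathcal N$ with $|\zeta|<\eta$. While $X\in\mathcal K$, the vector $\zeta$ obeys a stable linear equation with forcing $O(\eta)$, so $\zeta=O(\eta)$. Therefore $R_l=|\xi_l|^2$ satisfies
\[
\dot R_l=2\eta\,\Re(\beta_l\bar\xi_l)\,P(\xi)+O(\eta^2).
\]
The polynomial $2\Re(\beta_l\bar\xi_l)P(\xi)$ equals $\tilde V_l(R)$ plus monomials that rotate under the linear flow with nonzero frequencies of the form $\pm\omega_l\pm\omega_k$. Their sum is the derivative along the linear flow of a real polynomial $U_l(\xi)$. Hence $\tilde R=R-\eta U(\xi)$ satisfies
\begin{equation}\label{average}
\frac{d\tilde R}{dt}=\eta\big(\tilde V(\tilde R)+O(\eta)\big).
\end{equation}
For small $\eta$, if $\tilde R$ starts in the interior of $C$, it cannot leave $C$. Then $X$ stays in the interior of $\mathcal K$, and the solution exists for all $t\ge0$. For each $R^0\in C$, the states in $\mathcal N$ with $X$ in the interior of $\mathcal K$, $|\zeta|<\eta$, and $\tilde R$ in the interior of $C$ at distance less than $\epsilon/2$ from $R^0$ form a nonempty open set.

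Define $R(w)$ by evaluating $(|\xi_l|^2)_l$ at $X_j=w_j-W$. This is a quadratic polynomial map, and $R(w)=\tilde R+O(\eta)$ along the solutions. Multiplying the common learning speed by $1/\eta$ removes the leading factor in \eqref{average}. By Gronwall's inequality, the error in the theorem is at most a constant, depending only on $V$, times $\sup_C|\tilde V-V|$, plus $O(\eta)$. It is below $\epsilon$ if $\tilde V$ is close enough to $V$ and $\eta$ is then small enough.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{arcak}
Murat Arcak and Eduardo D. Sontag.
\newblock Diagonal stability of a class of cyclic systems and its connection with the secant criterion.
\newblock \textit{Automatica}, 42(9):1531--1537, 2006.

\bibitem{bhattacharya}
Debopam Bhattacharya and Matias Makiranta.
\newblock Discrete choice under congestion: Equilibrium and welfare.
\newblock arXiv:2611.07787, 2026.

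\bibitem{bravo}
Mario Bravo.
\newblock An adjusted payoff-based procedure for normal form games.
\newblock \textit{Mathematics of Operations Research}, 41(4):1469--1483, 2016.

\bibitem{carissimo}
Cesare Carissimo, Jan Nagler, and Heinrich Nax.
\newblock Cycles and collusion in congestion games under Q-learning.
\newblock arXiv:2502.18984, 2025.

\bibitem{chotibut}
Thiparat Chotibut, Fryderyk Falniowski, Micha{\l} Misiurewicz, and Georgios Piliouras.
\newblock The route to chaos in routing games: When is price of anarchy too optimistic?
\newblock arXiv:1906.02486, 2019.

\bibitem{cms}
Roberto Cominetti, Emerson Melo, and Sylvain Sorin.
\newblock A payoff-based learning procedure and its application to traffic games.
\newblock \textit{Games and Economic Behavior}, 70(1):71--83, 2010.

\bibitem{dynkin}
N. Dmitriev and E. Dynkin.
\newblock On characteristic roots of stochastic matrices.
\newblock \textit{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 10:167--184, 1946.

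\bibitem{dumett}
Miguel A. Dumett and Roberto Cominetti.
\newblock On the stability of an adaptive learning dynamics in traffic games.
\newblock arXiv:1807.01256, 2018.

\bibitem{goodwin}
Brian C. Goodwin.
\newblock Oscillatory behavior in enzymatic control processes.
\newblock \textit{Advances in Enzyme Regulation}, 3:425--438, 1965.

\bibitem{hlp}
G. H. Hardy, J. E. Littlewood, and G. P\'olya.
\newblock \textit{Inequalities}, second edition.
\newblock Cambridge University Press, 1952.

\bibitem{klundert}
Joris van de Klundert, Roberto Cominetti, Yun Liu, and Qingxia Kong.
\newblock The interdependence between hospital choice and waiting time --- with a case study in urban China.
\newblock arXiv:2306.16256, 2023.

\bibitem{kokotovic}
Petar Kokotovi\'c, Hassan K. Khalil, and John O'Reilly.
\newblock \textit{Singular Perturbation Methods in Control: Analysis and Design}.
\newblock Academic Press, 1986.

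\bibitem{leslie}
David S. Leslie and E. J. Collins.
\newblock Individual Q-learning in normal form games.
\newblock \textit{SIAM Journal on Control and Optimization}, 44(2):495--514, 2005.

\bibitem{michailidis}
Dimitris Michailidis, Sennay Ghebreab, and Fernando P. Santos.
\newblock Inequality in congestion games with learning agents.
\newblock arXiv:2601.20578, 2026.

\bibitem{novitzky}
Sophia Novitzky, Jamol Pender, Richard Rand, and Elizabeth Wesson.
\newblock Limiting the oscillations in queues with delayed information through a novel type of delay announcement.
\newblock arXiv:1902.07617, 2019.

\bibitem{pates}
Richard Pates.
\newblock A generalisation of the secant criterion.
\newblock arXiv:2305.02088, 2023.

\bibitem{polacik}
Peter Pol\'a\v{c}ik.
\newblock Complicated dynamics in scalar semilinear parabolic equations in higher space dimension.
\newblock \textit{Journal of Differential Equations}, 89(2):244--271, 1991.

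\bibitem{smale}
Stephen Smale.
\newblock On the differential equations of species in competition.
\newblock \textit{Journal of Mathematical Biology}, 3(1):5--7, 1976.

\end{thebibliography}
}
\end{document}
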